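# The Exact Number of Measurements for Sparse Recovery with Lattice-Valued Pre-Gaussian Matrices and Small Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rows are added one at a time to a matrix with $N=s^{1+g+o(1)}$ columns, where $g>1/2$ is fixed and $s\to\infty$. The entries are independent copies of a symmetric lattice-valued pre-Gaussian random variable, for instance random signs. For $0\le q\le\theta(g)/\ln s$, we show that the number of rows at which $\ell_q$-minimization starts to recover all $s$-sparse vectors takes, with probability tending to one, one of two consecutive values. These values are located by a zeta sum over integer vectors. We then find an explicit constant $\kappa_g$, independent of the distribution, with the following property. With probability tending to one, recovery with $q=\kappa/s$ starts at the very row where the matrix becomes injective on $s$-sparse vectors if $\kappa<\kappa_g$, and strictly later if $\kappa>\kappa_g$.

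## 1 Introduction

A basic task of Compressed Sensing is to count the random measurements $y=Ax\in\mathbb R^m$ needed to recover every $s$-sparse vector $x\in\mathbb R^N$. No decoder can succeed before $A$ is injective on such vectors, and from that moment on $x$ is the unique solution of

$$\underset{z\in\mathbb R^N}{\text{minimize}}\ \|z\|_0\quad\text{subject to } Az=y. \tag{P$_0$}$$

Here $\|z\|_0$ counts the nonzero entries of $z$. Since the work of Candès and Tao [2] on $q=1$, much effort has gone into comparing (P$_0$) with its relaxations

$$\underset{z\in\mathbb R^N}{\text{minimize}}\ \|z\|_q\quad\text{subject to } Az=y,\qquad 0<q\le1. \tag{P$_q$}$$

For Gaussian matrices, Chartrand and Staneva [3] proved that a multiple of $s+qs\ln(N/s)$ rows suffices for (P$_q$). Foucart, Pajor, Rauhut, and Ullrich [7] showed that no matrix improves on this order. Foucart and Lai [6] reached the larger class of pre-Gaussian matrices, with a multiple of $s\ln(N/s)$ rows, by means of a Modified Restricted Isometry Property.

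For discrete entries, even the number of rows needed for (P$_0$) is delicate. The closest earlier result is due to Ferber, Sah, Sawhney, and Zhu [5]. In our notation, it says that this number is $(4g+o(1))s$ for random signs when $N=s^{1+g+o(1)}$ and $g>1/2$. An uncertainty of $o(s)$ rows remains, and at that precision one cannot decide whether relaxing (P$_0$) costs any measurement at all.

We reduce the uncertainty to a single row, both for (P$_0$) and for (P$_q$) with $q$ up to a small multiple of $1/\ln s$. We then determine the exponent at which the relaxation stops being free.

Let $\xi$ be a nonconstant symmetric random variable which is pre-Gaussian, meaning that $\mathbf E|\xi|^j\le j!\,b^j$ for some $b$ and all $j\ge1$. We assume that $\xi$ takes its values in an arithmetic progression. We rescale it so that the differences of its atoms generate $\mathbb Z$, and we call $\sigma^2$ its variance. Random signs correspond to $\xi=\pm1/2$, and discrete Laplace variables give unbounded examples.

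Let $A_m$ consist of the first $m$ rows of an infinite array with $N$ columns of independent copies of $\xi$. For $0\le q\le1$, set

$$\tau_q:=\min\{m:\ \text{every $s$-sparse $x$ is the unique solution of (P$_q$) with } A=A_m,\ y=A_mx\}.$$

By the null space property (see [8] or [7, Lemma 2.2]), we have $m<\tau_q$ exactly when $\ker A_m$ contains a vector $v\ne0$ with

$$d_q(v):=\min_{|S|=s}\big(\|v_{S^c}\|_q^q-\|v_S\|_q^q\big)\le0 .$$

For $q=0$ we read $\|\cdot\|_q^q$ as $\|\cdot\|_0$, so the condition becomes $\|v\|_0\le2s$. Gribonval and Nielsen [8] showed that $\tau_q$ is nondecreasing in $q$. We introduce

$$\mathcal W_q:=\{w\in\mathbb Z^N:\ d_q(w)\le0,\ \|w\|_0\ge s,\ \|w\|_2\le s\},$$

$$Z_m(q):=\sum_{w\in\mathcal W_q}\big(2\pi\sigma^2\|w\|_2^2\big)^{-m/2},\qquad m_q:=\min\{m:\ Z_m(q)\le s^{1/4}\}.$$

The expression *with high probability* means with probability tending to one as $s\to\infty$, the law of $\xi$ being fixed.

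**Theorem 1.1** *For every $g>1/2$ there is $\theta=\theta(g)>0$ such that, if $N=s^{1+g+o(1)}$ and $0\le q\le\theta/\ln s$, then with high probability*

$$\tau_q\in\{m_q,\ m_q+1\}.$$

*For any sequence $m=m(s)$, the probability that $\tau_q\le m$ tends to one if $Z_m(q)\to0$, and to zero if $Z_m(q)\to\infty$. Moreover, with high probability, $\ker A_{\tau_q-1}$ contains a vector $w\in\mathcal W_q$ with $\|w\|_2^2=O(s)$ and $\|w\|_\infty\le\ln s$.*

We shall see that $m_q=4s\ln(N/s)/\ln s+O(s/\ln s)$. Near the threshold, $Z_m(0)$ reduces asymptotically to a single integral, given by (12) with $r=0$.

To compare $\tau_q$ with $\tau_0$, consider for $t>0$ the discrete Gaussian variable $W_t$ on the nonzero integers:

$$\mathbf P(W_t=j)=\frac{e^{-tj^2}}{\Theta(t)},\qquad \Theta(t):=\sum_{j\ne0}e^{-tj^2}.$$

By Lemma 2.3 below, the equation $t\,\mathbf EW_t^2=g$ has a unique solution $t_g$. Set

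$$\Delta:=\min_{b\in\mathbb R}\mathbf E\big|\ln|W_{t_g}|-b\big|,\qquad \kappa_g:=\frac1{2\Delta}.$$

**Theorem 1.2** *Let $g>1/2$, $N=s^{1+g+o(1)}$, and $q=q(s)\in[0,1]$. The following hold with high probability.*

*(a) If $\limsup qs<\kappa_g$, then $\tau_q=\tau_0$.*

*(b) If $\liminf qs>\kappa_g$, then $\tau_q>\tau_0$.*

*(c) If $q=o(1/\ln s)$, then $\tau_q-\tau_0=(2g/\kappa_g+o(1))\,qs+O(1)$.*

For $N=s^2$, for instance, one computes $t_1\approx0.786$ and $\kappa_1\approx8.1$. Part (a) is a hitting time theorem of the kind familiar from random graphs [1].

The principle that linear dependence should be explained by simple integer relations also guides the study of singular square matrices, see [9, 10]. There the leading relations involve very few rows or columns. Here they involve about $2s$ columns, and for $q=0$ the dominant ones have coefficients distributed like $W_{t_g}$.

The argument runs as follows. Section 2 collects some tools, among them the Modified Restricted Isometry Property. In Section 3 we prove that any failure of (P$_q$) is witnessed by an integer null vector. The first step uses the least common denominator method of Rudelson and Vershynin [11], and the second passes from approximate to exact integrality. Section 4 describes the typical terms of $Z_m(q)$. Section 5 estimates the first two moments of the number of integer null vectors. The two theorems are deduced in Section 6.

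## 2 Preliminaries

From now on, $g>1/2$, $N=s^{1+g+o(1)}$, $s$ is large, and $L:=\ln s$. Unless stated otherwise,

$$m=(4g+o(1))s,\qquad A=A_m,\qquad 0\le q\le\theta/L .$$

The constant $\theta$ will be decreased finitely many times, depending only on $g$. In particular, we assume $s^q\le3/2$. The letters $c,C$ denote positive constants depending only on $g$ and $\xi$.

We write $\operatorname{dist}(x)$ for the Euclidean distance from a number or a vector to the integer lattice. A comparison of volumes shows that, for $H\ge1$,

$$\operatorname{card}\{w\in\mathbb Z^N:\ \|w\|_0\le j,\ \|w\|_2\le H\sqrt j\}\le(CHN/j)^j. \tag{1}$$

The function $\varphi(t):=\mathbf Ee^{2\pi it\xi}$ is real, and our normalization gives

$$|\varphi(t)|\le e^{-c\operatorname{dist}(t)^2}\quad(t\in\mathbb R),\qquad \varphi(t)=e^{-2\pi^2\sigma^2t^2+O(t^4)}\quad(t\to0). \tag{2}$$

With $\xi_1,\dots,\xi_N$ independent copies of $\xi$, put $X_w:=\sum_jw_j\xi_j$ and $p(w):=\mathbf P(X_w=0)$. By symmetry, the atoms of $\xi$ all lie in $\mathbb Z$ or all lie in $\frac12+\mathbb Z$. Hence, for each $w\in\mathbb Z^N$, the variable $X_w$ lives on one of these two sets. It lives on $\mathbb Z$ when $w$ is *even*, meaning that $\sum_jw_j$ is even. Fourier inversion yields

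$$\sup_x\mathbf P(X_w=x)\le\int_{-1/2}^{1/2}\prod_j|\varphi(tw_j)|\,dt,\qquad p(w)=\int_{-1/2}^{1/2}\prod_j\varphi(tw_j)\,dt\quad(w\text{ even}). \tag{3}$$

**Lemma 2.1** *With high probability, $A$ has the following properties.*

*(i) All its entries have modulus at most $L^2$.*

*(ii) If $\|z\|_0\le s/L^2$, then $cm\|z\|_2\le\|Az\|_1\le Cm\|z\|_2$.*

*(iii) If $\|u\|_0\le s^{2/3}$, $\|u\|_\infty\le1/2$, and all entries of $Au$ are within $s^{-4}$ of $b+\mathbb Z$ for one $b\in\{0,1/2\}$, then $\|u\|_\infty<s^{-3}$.*

*Proof.* Part (i) follows from the exponential tails of $\xi$.

Part (ii) is the Modified Restricted Isometry Property of [6] with exponent one. We recall the argument, which needs no density. The norm $z\mapsto\mathbf E|X_z|$ is comparable to $\|z\|_2$, and the subexponential norm of $X_z$ is at most $C\|z\|_2$. By Bernstein's inequality, $\|Az\|_1$ is within a factor $1\pm1/4$ of $m\mathbf E|X_z|$, except with probability $2e^{-cm}$. Take a $1/8$-net of the unit sphere of this norm on each support. There are only $e^{O(s/L)}$ points in all, so a union bound and the usual approximation give (ii).

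For (iii), take an $s^{-5}$-net, in the $\ell_1$-norm, of the set of $s^{2/3}$-sparse vectors with $s^{-3}\le\|u\|_\infty\le1/2$. It has $e^{o(s)}$ points. Fix one of them, and an index $j$ with $|u_j|\ge s^{-3}$. Let $F$ be a finite set of atoms of $\xi$ whose differences generate $\mathbb Z$. The numbers $au_j$, $a\in F$, cannot lie in one arc of length $4s^{-4}$ modulo one, since this would force $\operatorname{dist}(u_j)=O(s^{-4})$. Conditioning on the other coordinates, we see that $X_u$ is farther than $2s^{-4}$ from $b+\mathbb Z$ with probability at least $\min_{a\in F}\mathbf P(\xi=a)$. A union bound, together with (i), finishes the proof. ■

By (ii), every nonzero null vector has more than $s/L^2$ nonzero entries. Splitting $z_T$ into $O(L^2)$ pieces, we also obtain from (i) and (ii) that

$$\|Az\|_1\le mL^2\big(\|z_T\|_2+\|z_{T^c}\|_1\big)\qquad\text{whenever }|T|\le3s. \tag{4}$$

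**Lemma 2.2** *Let $d\in\{1,2\}$, $y_1,\dots,y_d\in\mathbb R^N$, and $\eta_1,\dots,\eta_d>0$. The probability that $\|Ay_i\|_1\le m\eta_i$ for all $i$ is at most*

$$\Big[C\eta_1\cdots\eta_d\int_{|t_i|\le1/\eta_i}\exp\Big(-c\operatorname{dist}\Big(\sum_it_iy_i\Big)^2\Big)\,dt\Big]^m .$$

*Proof.* Let $U:=(X_{y_i}/\eta_i)_{i\le d}$. By Markov's inequality, the probability is at most $(e^d\,\mathbf Ee^{-\|U\|_1})^m$. The expectation is at most a constant times the largest probability that $U$ falls in a unit cube. Esseen's inequality [4] bounds the latter by $C\int_{[-1,1]^d}|\mathbf Ee^{2\pi i\langle t,U\rangle}|\,dt$. It remains to apply (2). ■

**Lemma 2.3** *The function $u\mapsto\ln\Theta(e^u)$ is strictly concave. Its derivative, which equals $-t\,\mathbf EW_t^2$ at $t=e^u$, decreases from $-1/2$ to $-\infty$.*

*Proof.* The second derivative is $t\,(t\operatorname{Var}W_t^2-\mathbf EW_t^2)$. For $t\ge1$ it is negative, because

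$$t\operatorname{Var}W_t^2\le t\sum_{j\ge2}(j^2-1)^2e^{-t(j^2-1)}\le\sum_{j\ge2}(j^2-1)^2e^{-(j^2-1)}<\tfrac12 .$$

For $t\le1$, Poisson summation gives $\Theta=R(1+E)-1$, where $R=\sqrt{\pi/t}$, $E=2\sum_{j\ge1}e^{-x_j}$, and $x_j=\pi^2j^2/t$. With derivatives taken in $u$, we have

$$E''=2\sum_j(x_j^2-x_j)e^{-x_j}\ge E',\qquad \Theta''=R\big((1+E)/4-E'+E''\big)\ge R/4 .$$

Moreover, $E<1$ and $RE''\le2\pi^{-1/2}\sum_jx_j^{5/2}e^{-x_j}<0.02$. Therefore

$$\Theta\Theta''-\Theta'^2=R^2\big((1+E)E''-E'^2\big)-\Theta''<0 .$$

The limits of the derivative follow from the two expressions of $\Theta$. ■

## 3 Integer Structure of the Null Space

Since $g>1/2$, we can fix $\epsilon\in(0,1/50)$ such that

$$(2+\epsilon)\big(g+\epsilon+\tfrac18\big)<4g\big(\tfrac58-4\epsilon\big). \tag{5}$$

We set

$$\delta:=\frac{\epsilon(2g-1)}{2g},\qquad k:=\lfloor(2+\delta)s\rfloor,\qquad B:=\frac{4g}{2g-1}.$$

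Throughout this section we work on the event of Lemma 2.1. We first show that an almost sparse null vector has a short multiple near the integer lattice.

**Lemma 3.1** *With high probability, the following holds. If $v\in\ker A$ satisfies $\|v\|_2=\sqrt s$ and $\|v_{T^c}\|_1\le s^{-B-10}$ for a set $T$ of size $k$, then some multiple $x$ of $v$ satisfies $L^4\le\|x\|_2\le s^{1/2+\epsilon}$ and $\operatorname{dist}(x)\le L$.*

*Proof.* Let $D$ be the least $t\ge L^4/\sqrt s$ with $\operatorname{dist}(tv)\le L$, or $D=\infty$ if there is none. Suppose that $D>s^\epsilon$.

Put $t:=\min(D,s^B)$, and let $H$ be the power of two with $H\le t<2H$. An integer vector $w$ nearest to $tv$ is supported on $T$. It satisfies $\|tv-w\|_2\le\rho$, where $\rho:=L$ if $t=D$ and $\rho:=\sqrt s$ otherwise. With $\eta:=2L^2\rho$, inequality (4) gives $\|Aw\|_1\le m\eta$. Furthermore, by the minimality of $D$,

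$$\|w\|_2\le3H\sqrt s,\qquad \operatorname{dist}(t'w)\ge L-\rho/\eta\ge L/2\quad\text{for }\ \frac{L^4}{H\sqrt s}\le|t'|\le\frac1\eta . \tag{6}$$

For a fixed $w$ satisfying (6), Lemma 2.2 bounds the probability that $\|Aw\|_1\le m\eta$ by $\big(s^{o(1)}\rho/(H\sqrt s)\big)^m$. Write $H=s^h$. By (1), there are at most $s^{((2+\delta)(g+h)+o(1))s}$ candidates $w$. The union bound is thus $s^{(\gamma+o(1))s}$, with $\gamma$ as follows.

If $\rho=L$, then $h\ge\epsilon-o(1)$ and

$$\gamma=\delta g-h(4g-2-\delta)\le-\epsilon(2g-1)/2+o(1).$$

If $\rho=\sqrt s$, then $h=B-o(1)$ and

$$\gamma=(2+\delta)g-h(4g-2-\delta)\le-g+o(1).$$

There are $O(L)$ values of $H$, so the total probability tends to zero. ■

The next lemma replaces the distance $L$ by a negative power of $s$. The idea is that approximate integer relations already use up all the freedom in the choice of columns, so that none is left for a second, independent relation.

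**Lemma 3.2** *With high probability, the following holds. Let $x\in\ker A$ satisfy*

$$L^4\le\|x\|_2\le2s^{1/2+\epsilon},\qquad\operatorname{dist}(x)\le L,\qquad\|x_{T^c}\|_1\le s^{-10}$$

*for a set $T$ of size $k$. Then there are $\mu\in\mathbb R$ and $w'\in\mathbb Z^N\cap\ker A$ with*

$$|\mu-1|\le s^{-1/3}\operatorname{dist}(x),\qquad\|\mu x-w'\|_1\le s^{-2}.$$

*Proof.* Let $w$ be an integer vector nearest to $x$. It is supported on $T$, it satisfies $L^4-L\le\|w\|_2\le3s^{1/2+\epsilon}$, and $\|Aw\|_1\le2mL^3$ by (4). Lemma 2.1(ii) then forces $\|w\|_0>s/L^2$. At most $9s^{1-2\epsilon}$ entries of $w$ exceed $s^{2\epsilon}$ in modulus. Hence some integer $a$ with $0<|a|\le s^{2\epsilon}$ occurs at least $2s^{1-3\epsilon}$ times among the entries of $w$.

Let $\Sigma_r$ be the set of $r$-sparse vectors of $\mathbb R^T$, and let $\nu_r$ be the Euclidean distance from $x_T$ to $\mathbb Rw+\Sigma_r$. Clearly $\nu_r\le\operatorname{dist}(x)$. For $r\le s^{2/3}$, consider a decomposition

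$$x_T=\lambda w+u+f,\qquad u\in\Sigma_r,\qquad\|f\|_2=\nu_r. \tag{7}$$

Off the support of $u$ we have $(\lambda-1)w=x_T-w-f$. Consequently

$$|\lambda-1|\le3Ls^{-1/2}\operatorname{dist}(x),\qquad\|u\|_2\le s. \tag{8}$$

We claim that, with high probability, every such $x$ has $\nu_r\le s^{-6}$ for $r=\lfloor s^{2/3}\rfloor$.

Suppose that $x$ does not. Starting from $\lceil\sqrt s\rceil$ and doubling at most $\lceil7/\epsilon\rceil$ times, we find $r$ with $\sqrt s\le r\le C\sqrt s$ such that $\nu_r>s^{-6}$ and $\nu_{2r}\ge s^{-\epsilon}\nu_r$. Let $\nu$ be the power of two with $\nu\le\nu_r<2\nu$, and put $\eta:=s^{-1/8}\nu$. Then $x_T$ belongs to the deterministic set of vectors $y=\lambda w+u+f\in\mathbb R^T$ such that

$$|\lambda|\le2,\qquad u\in\Sigma_r,\qquad\|u\|_2\le s,\qquad\|f\|_2\le2\nu,$$

and such that the distance from $y$ to $\mathbb Rw+\Sigma_{2r}$ is at least $s^{-\epsilon}\nu$. This set contains an $\eta$-net of size $e^{o(s)}(Cs^{1/8})^k$. By (4), some point $y$ of the net satisfies

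$$\|Aw\|_1\le2mL^3,\qquad\|Ay\|_1\le2mL^2\eta. \tag{9}$$

We estimate the probability of (9) for fixed $w$ and $y$ by Lemma 2.2. Let $T':=T\setminus\operatorname{supp}u$. On $T'$ we have $t_1w+t_2y=tw+t_2f$, where $t:=t_1+\lambda t_2$.

Assume first that $s^{2\epsilon}/\nu\le|t_2|\le1/\eta$. We show that $\operatorname{dist}(t_1w+t_2y)\ge L$. Otherwise, $tw+t_2f=z+e$ on $T'$, with $z$ an integer vector and $\|e\|_2<L$. Since $\|t_2f\|_2\le2s^{1/8}$, we get $\|tw_{T'}-z\|_2\le3s^{1/8}$. Looking at the entries equal to $a$, we find an integer $b$ such that

$$t=b/a+t',\qquad|t'|\le s^{-3/8+2\epsilon}.$$

The vector $z':=(b/a)w_{T'}-z$ has entries in $a^{-1}\mathbb Z$ and norm at most $6s^{1/8+3\epsilon}$. It therefore has at most $36s^{1/4+10\epsilon}\le r$ nonzero entries. But on $T'$,

$$t_2y=(t_2\lambda-t')w-z'+e .$$

So $t_2y$ is within $L$ of $\mathbb Rw+\Sigma_{2r}$, whereas its distance to this set is at least $s^\epsilon$. This is a contradiction.

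Assume next that $|t_2|<s^{2\epsilon}/\nu$, and let $J:=\{j\in T':w_j=a\}$. Hölder's inequality gives

$$\int_0^1\exp\Big(-c\sum_{j\in J}\operatorname{dist}(ta+t_2f_j)^2\Big)dt\le\frac C{\sqrt{|J|}}\le Cs^{-1/2+3\epsilon/2}.$$

Combining the two ranges, we see that (9) has probability at most $s^{(-5/8+4\epsilon)m}$. The number of choices of $(T,w,r,\nu,y)$ is at most $s^{(g+\epsilon+1/8+o(1))k}$. Since $\delta<\epsilon$, the claim follows from (5).

Now take (7) with $r=\lfloor s^{2/3}\rfloor$, and put $\mu:=1/\lambda$. By (8), $\mu$ obeys the required bound. Rounding the entries of $\mu u$, we can write $\mu x=w'+u'+f'$, where

$$w'\in\mathbb Z^N,\qquad\|u'\|_0\le s^{2/3},\qquad\|u'\|_\infty\le\tfrac12,\qquad\|f'\|_1\le s^{-5}.$$

Since $Au'=-Aw'-Af'$ and $\|Af'\|_\infty\le s^{-4}$, Lemma 2.1(iii) gives $\|u'\|_\infty<s^{-3}$. Thus $\|\mu x-w'\|_1\le s^{-2}$. Finally, $Aw'$ has entries in $\frac12\mathbb Z$ of modulus at most $L^2s^{-2}$, so it vanishes. ■

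We call a nonzero $w\in\mathbb Z^N$ *isolated* if $\operatorname{dist}(tw)>L$ whenever $L^4/\|w\|_2\le|t|\le1/2$.

**Theorem 3.1** *With high probability, if $m<\tau_q$, then $\ker A$ contains an isolated integer vector $w$ with $d_q(w)\le0$, $\|w\|_2\le s$, and $\|w\|_0>s/L^2$.*

*Proof.* Let $v\in\ker A$ satisfy $d_q(v)\le0$ and $\|v\|_2=\sqrt s$. By Hölder's inequality, its $s$ largest entries contribute at most $s$ to $\|v\|_q^q$, so $\|v\|_q^q\le2s$. At most $2s(Ns^{B+10})^q$ entries therefore exceed $s^{-B-10}/N$ in modulus, and this number is at most $k$ if $\theta$ is small.

By Lemmas 3.1 and 3.2, a multiple of $v$ is within $s^{-2}$ of a nonzero integer null vector $w$. Its support $S$ has size at most $k$, and $\|w\|_2\le(1+o(1))s^{1/2+\epsilon}$. After rescaling $v$, we may write

$$v=w+e,\qquad e\perp w,\qquad\|e\|_2\le2s^{-2},\qquad Ae=0 .$$

We check that $d_q(w)\le0$. This is clear if $e=0$ or $|S|\le2s$. The latter case includes $q=0$, since $S\subseteq\operatorname{supp}v$. In the remaining case, we have

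$$\|e_{S^c}\|_1>s^{-9}\|e\|_2 .$$

Indeed, otherwise Lemma 3.2 would apply to $x:=w+e/(s\|e\|_2)$. It would give $|\mu-1|\le s^{-4/3}$, hence $w'=w$. But the distance from $\mu x$ to $\mathbb Rw$ is $\mu/s>s^{-2}$.

It follows that $\|e_{S^c}\|_q^q\ge s^{-9q}\|e\|_2^q\ge\frac12\|e\|_2^q$ for $\theta$ small. On the other hand,

$$|d_q(v_S)-d_q(w)|\le\sum_{j\in S}\big||v_j|^q-|w_j|^q\big|\le2q\|e_S\|_1\le\sqrt s\,\|e\|_2\le\tfrac12\|e\|_2^q .$$

Since $d_q(v)=d_q(v_S)+\|e_{S^c}\|_q^q$, we obtain $d_q(w)\le d_q(v)\le0$.

Finally, divide $w$ by the greatest common divisor of its entries. If the result were not isolated, Lemma 3.2 would give a nonzero integer vector $w'$ within $s^{-2}$ of $\mu tw$, with $|\mu t|<2/3$. The integers $w_i'w_j-w_j'w_i$ would have modulus less than one, so $w'$ would be proportional to $w$. It would then be a nonzero integer multiple of $w$, contradicting $\|w'\|_2<\|w\|_2$. ■

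## 4 Typical Terms of the Zeta Sum

We write $\zeta(w):=(2\pi\sigma^2\|w\|_2^2)^{-m/2}$. Every $w\in\mathcal W_q$ satisfies $\|w\|_0\le\|w\|_q^q\le2s\cdot s^q\le3s$.

**Lemma 4.1** *One has $Z_m(q)=e^{O(s)}(N/s)^{2s}s^{-m/2}$. If the constant $K$ is large enough, the vectors with $\|w\|_2^2>Ks$ contribute at most $e^{-s}Z_m(0)$ to $Z_m(q)$.*

*Proof.* The indicator vectors of sets of size $2s$ give

$$Z_m(q)\ge Z_m(0)\ge c^s(N/s)^{2s}s^{-m/2}.$$

Let $H\in[1,\sqrt s]$ be a power of two, and let $w\in\mathcal W_q$ satisfy $H\sqrt s\le\|w\|_2<2H\sqrt s$. Hölder's inequality gives

$$\|w\|_0\le2s(2H)^q\le2s\big(1+2q\ln(2H)\big).$$

By (1), there are at most $C^s(N/s)^{2s}H^{(2+4\theta(g+1))s}$ such vectors, and each has $\zeta(w)\le C^ss^{-m/2}H^{-m}$. We take $\theta$ so small that $2+4\theta(g+1)<4g$. The contribution of these vectors is then at most $C^sH^{-cs}(N/s)^{2s}s^{-m/2}$. Summing over $H$ proves both statements. ■

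As a consequence,

$$cs^{-1/2}\le Z_{m+1}(q)/Z_m(q)\le Cs^{-1/2}. \tag{10}$$

The upper bound holds for every $m$, since $\|w\|_2^2\ge s$ on $\mathcal W_q$. Applying Lemma 4.1 at integers near $4s\ln(N/s)/L\pm Cs/L$, we obtain

$$m_q=4s\ln(N/s)/L+O(s/L)=(4g+o(1))s .$$

We fix $K$ as in Lemma 4.1, with $K>4\,\mathbf EW_{t_g}^2$. Given another constant $K'$, we call $w$ *regular* if $w\in\mathcal W_q$ and

$$\|w\|_2^2\le Ks,\qquad\|w\|_\infty\le L,\qquad\|w\|_4^4\le K's,\qquad\operatorname{card}\{j:|w_j|=1\}\ge s/K'.$$

**Lemma 4.2** *The constant $K'$ can be chosen so that the following hold.*

*(i) The irregular vectors of $\mathcal W_q$ contribute at most $e^{-cL^2}Z_m(q)$ to $Z_m(q)$.*

*(ii) For every fixed $M>0$, the same bound holds for the sum of $\zeta(w)\exp\big(Mm\|w\|_4^4/\|w\|_2^4\big)$ over the irregular $w\in\mathcal W_q$ with $\|w\|_\infty\le\|w\|_2/L^5$.*

*(iii) The regular even vectors contribute at least $cZ_m(q)$.*

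*Proof.* Lemma 4.1 disposes of the vectors with $\|w\|_2^2>Ks$, because the extra factor in (ii) is $e^{o(s)}$. For the others, we soften the constraint $d_q\le0$. On the set of integer vectors with $\|w\|_0\ge s$ and $\|w\|_2^2\le Ks$, define

$$\omega(w):=\zeta(w)\,N^{-3\max(d_q(w),0)} .$$

If $d_q(w)>0$, then $\|w\|_0>2s$, and deleting a smallest nonzero entry lowers $d_q$ by at least one while increasing $\zeta$. A vector has at most $N^2$ preimages under this operation. Hence the sum of $\zeta(w)$ over $j-1<d_q(w)\le j$ is at most $2N^{2j}Z_m(q)$ for $j\ge1$, and

$$\sum_w\omega(w)\le N^3Z_m(q). \tag{11}$$

Draw $w$ with probability proportional to $\omega$. Condition on its support and on all its entries except one nonzero entry $w_j$. For $\theta$ small, the probability that $|w_j|=a$, divided by the probability that $|w_j|=1$, is at most

$$N^{3(a^q-1)}\exp\Big(-\frac{m(a^2-1)}{2Ks}\Big)\le a\,e^{-c(a^2-1)},\qquad 1\le a\le\sqrt{Ks}.$$

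Given the support, the moduli of the nonzero entries are therefore stochastically dominated by independent copies of a fixed integer variable $V\ge1$. This variable has Gaussian tails and satisfies $\mathbf P(V=1)>0$. The support has size between $s$ and $Ks$. A union bound for the maximum and Hoeffding's inequality show that, for $K'$ large, the last three conditions of regularity fail with probability at most $e^{-cL^2}$. Together with (11), this gives (i).

In (ii), we have $\|w\|_\infty\le\sqrt s/L$, and the extra factor is at most $\exp(M'\|w\|_4^4/s)$ for a constant $M'$. On this event, its square has expectation at most

$$\Big[\mathbf E\exp\big(2M'\min(V,\sqrt s/L)^4/s\big)\Big]^{Ks}=(1+O(1/s))^{Ks}=O(1).$$

Thus (ii) follows from the Cauchy–Schwarz inequality and (11).

For (iii), let $w$ be regular and not even. Among its $s$ largest entries, at least $s/2$ have modulus at most $\sqrt{2K}$. Raising one of these moduli by one produces an even vector of $\mathcal W_q$ and changes $\zeta$ by a bounded factor. Each even vector is produced at most $3s$ times. So the even vectors carry a fixed proportion of $Z_m(q)$, and by (i) so do the regular even ones. ■

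## 5 Counting Integer Null Vectors

A fixed vector $w$ lies in $\ker A$ with probability $p(w)^m$. We first compare this probability with $\zeta(w)$.

**Theorem 5.1** *If $w$ is regular, then $p(w)^m\le C\zeta(w)$. If it is also even, then $p(w)^m\ge c\zeta(w)$. Moreover, the sum of $p(w)^m$ over the isolated, irregular $w$ with $d_q(w)\le0$, $\|w\|_2\le s$, and $\|w\|_0>s/L^2$ is at most $e^{-cL^2}(1+Z_m(q))$.*

*Proof.* Let $w$ be regular. Because of its entries $\pm1$, the integrands in (3) have modulus at most $e^{-cst^2}$. For $|t|\le L/\sqrt s$, they equal $\exp(-2\pi^2\sigma^2t^2\|w\|_2^2+O(st^4))$. Both integrals are therefore

$$(2\pi\sigma^2\|w\|_2^2)^{-1/2}(1+O(1/s)),$$

which proves the first two statements.

For an isolated $w$, inequalities (2) and (3) give

$$p(w)\le\int_{|t|\le L^4/\|w\|_2}\prod_j|\varphi(tw_j)|\,dt+e^{-cL^2}.$$

We distinguish three cases.

Suppose first that $j:=\|w\|_0\le3s/2$. We use $p(w)\le3L^4/\|w\|_2$. By (1) and a dyadic decomposition in $\|w\|_2$, these vectors contribute at most

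$$\sum_{s/L^2<j\le3s/2}(CN/j)^j\big(3L^4/\sqrt j\big)^m\le s^{(-g/2+o(1))s}.$$

Suppose next that $\|w\|_0>3s/2$ and $\|w\|_\infty\le\|w\|_2/L^5$. The expansion in (2) applies to every factor, and it gives

$$p(w)\le(2\pi\sigma^2\|w\|_2^2)^{-1/2}\big(1+C\|w\|_4^4/\|w\|_2^4\big).$$

These vectors are handled by Lemma 4.2(ii).

Suppose finally that $\|w\|_0>3s/2$ and $a:=\|w\|_\infty>\|w\|_2/L^5$. Let $w^\circ$ be obtained by deleting the entries of modulus above $\|w\|_2/L^{10}$, of which there are at most $L^{20}$. As long as more than $s$ nonzero entries are present, deleting a largest one changes $d_q$ by at most $s^q-2<0$. Hence $w^\circ\in\mathcal W_q$. In the range of integration we have $|tw_j^\circ|\le L^{-6}$, so

$$\prod_j|\varphi(tw_j)|\le e^{-c\operatorname{dist}(ta)^2}\exp\big(-2\pi^2\sigma^2t^2\|w^\circ\|_2^2(1-CL^{-12})\big).$$

Since $a\ge\|w^\circ\|_2/L^5$, the average of the first factor against this Gaussian weight is at most $1-cL^{-10}$. It follows that $p(w)^m\le e^{-cs/L^{10}}\zeta(w^\circ)$. Each $w^\circ$ comes from at most $(3Ns)^{L^{20}}$ vectors $w$, so this case contributes at most $e^{-cs/L^{10}}Z_m(q)$, with a smaller $c$. ■

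**Theorem 5.2** *If $Z_m(q)\to\infty$, then with high probability $\ker A$ contains a regular vector.*

*Proof.* Let $Q$ be the number of regular even vectors in $\ker A$. By Lemma 4.2 and Theorem 5.1, $\mathbf EQ\to\infty$. We have

$$\mathbf EQ^2=\sum_{w,w'}p(w,w')^m,\qquad p(w,w'):=\mathbf P(X_w=X_{w'}=0),$$

where $w$ and $w'$ are regular and even. Both $p(w)$ and $p(w')$ are of order $s^{-1/2}$.

Fix $w$, draw $w'$ with probability $p(w')^m/\mathbf EQ$, and let $I$ be the intersection of the two supports. Given its size, the support of $w'$ is uniformly distributed. Since $g>1/2$,

$$\mathbf P(|I|\ge j)\le\Big(\frac{9es^2}{jN}\Big)^j\le s^{-cj}\qquad\text{for }j\ge\sqrt s/L^3 .$$

Consider first the pairs with $|I|\le s/(2K')$. Put $U:=\sum_{j\in I}w_j\xi_j$. Given $(\xi_j)_{j\in I}$, the probability that $X_w=0$ is $f(U)$, where

$$f(u):=\int_{-1/2}^{1/2}\cos(2\pi tu)\prod_{j\notin I}\varphi(tw_j)\,dt .$$

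At least $s/(2K')$ entries $\pm1$ lie outside $I$, so $|f(u)-f(0)|\le Cu^2s^{-3/2}$. As $\mathbf EU^4\le C\|w_I\|_2^4$, the standard deviation of $f(U)$ is at most $C\|w_I\|_2^2s^{-3/2}$. The same holds for $w'$, and the two events are conditionally independent. Regularity gives $\|w_I\|_2^2\le\min(\sqrt{K's|I|},\,|I|L^2)$. Bounding the covariance by the product of the standard deviations, we find

$$\Big(\frac{p(w,w')}{p(w)p(w')}\Big)^m\le\exp\big(C\min(|I|,\ |I|^2L^4/s)\big).$$

This is $1+o(1)$ when $|I|\le\sqrt s/L^3$. For larger $|I|$, the factor $e^{C|I|}$ is absorbed by the tail bound above. These pairs thus contribute at most $(1+o(1))(\mathbf EQ)^2$.

Consider now the pairs with $|I|>s/(2K')$. Some value $\pm(1,\lambda)$, with $\lambda$ an integer and $|\lambda|\le L$, is taken by $(w_j,w_j')$ for at least $s/L^2$ indices $j$. Put $u:=w'-\lambda w$.

If $\|u\|_0>s/L^2$, a second value, not proportional to $(1,\lambda)$, is taken at least $s/L^5$ times. Once the other variables are fixed, the equations $X_w=X_{w'}=0$ determine the sum of the $\xi_j$ over each of the two groups of indices. Hence $p(w,w')\le CL^4/s$ by (2) and (3). These pairs contribute at most $(CL^4)^ms^{-cs}(\mathbf EQ)^2=o((\mathbf EQ)^2)$.

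If $0<\|u\|_0\le s/L^2$, condition on the variables indexed by the support of $u$. The event $X_u=0$ has probability at most $\max_a\mathbf P(\xi=a)<1$. Removing this support changes $\|w\|_2^2$ by $o(s)$, so (3) bounds the conditional probability that $X_w=0$ by $(1+o(1))p(w)$. Hence $p(w,w')\le(1-c)p(w)$. For each $w$ there are $e^{O(s/L)}$ such vectors $w'$, so these pairs contribute $o(\mathbf EQ)$.

If $u=0$, then $w'=\pm w$, because $w'$ has an entry $\pm1$. These pairs contribute $2\mathbf EQ$.

Altogether $\mathbf EQ^2\le(1+o(1))(\mathbf EQ)^2$, and Chebyshev's inequality concludes the proof. ■

## 6 Sparse Recovery

*Proof of Theorem 1.1.* Let first $m=m_q+O(1)$, so that the previous sections apply. Theorems 3.1 and 5.1 give

$$\mathbf P(m<\tau_q)\le CZ_m(q)+o(1).$$

Theorem 5.2 gives $\mathbf P(m<\tau_q)\to1$ if $Z_m(q)\to\infty$. By the definition of $m_q$ and by (10),

$$Z_{m_q-1}(q)>s^{1/4},\qquad Z_{m_q+1}(q)\le Cs^{-1/4}.$$

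Hence $\tau_q\in\{m_q,m_q+1\}$ with high probability. The statement for arbitrary $m$ follows by monotonicity in $m$.

Finally, for $m\in\{m_q-1,m_q\}$ we have $Z_m(q)\le Cs^{3/4}$. By Theorem 5.1, the vector provided by Theorem 3.1 is then regular with high probability. ■

To prove Theorem 1.2, we compare $Z_m(q)$ with $Z_m(0)$.

**Lemma 6.1** *Let $q=o(1/L)$, fix $\gamma\in(0,\Delta)$, and put $r_\pm:=\lfloor2qs(\Delta\pm\gamma)\rfloor$. Then*

$$c\,s^{(g+o(1))r_-}\le Z_m(q)/Z_m(0)\le C\,s^{(g+o(1))r_+}.$$

*Moreover, the vectors with $\|w\|_0>2s+r_+$ contribute at most $e^{-c_\gamma s}Z_m(0)$ to $Z_m(q)$, for some $c_\gamma>0$.*

*Proof.* Let $Y_r$ be the sum of $\zeta(w)$ over all integer vectors with $\|w\|_0=2s+r$. The identity $\|w\|_2^{-m}=\Gamma(m/2)^{-1}\int_0^\infty t^{m/2-1}e^{-t\|w\|_2^2}dt$ gives, for $2s+r<m$,

$$Y_r=\binom N{2s+r}\frac{(2\pi\sigma^2)^{-m/2}}{\Gamma(m/2)}\int_0^\infty t^{m/2-1}\,\Theta(t)^{2s+r}\,dt. \tag{12}$$

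A vector with law $\zeta/Y_r$ can therefore be sampled in three steps. Choose a uniform support, choose $t$ with density proportional to the integrand, and fill the support with independent copies of $W_t$.

Let $r=o(s)$. Then $m/(2(2s+r))\to g$. By Lemma 2.3, the parameter $t$ lies in any fixed neighborhood of $t_g$, except with exponentially small probability. In particular,

$$Y_{r+1}/Y_r=s^{g+o(1)}. \tag{13}$$

Let $G(w)$ be the sum of $\ln|w_j|$ over the $s$ largest entries, minus the same sum over the other nonzero entries. Then

$$G(w)=\min_b\Big(\sum_{w_j\ne0}\big|\ln|w_j|-b\big|-rb\Big),$$

and the minimum is attained at the logarithm of the $s$-th largest modulus. Apply Chernoff's bound to $\|w\|_2^2$ and to the finitely many sums with $b\in\{\ln1,\dots,\ln\lfloor\sqrt K\rfloor\}$. Except with probability $e^{-c_\gamma s}$, we obtain

$$\|w\|_2^2\le Ks,\qquad|G(w)-2s\Delta|\le\gamma s. \tag{14}$$

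For $-s\le r<0$, appending an entry $1$ changes $\zeta$ by a bounded factor, so $Y_{r+1}\ge c(N/s)Y_r$. Together with (14), this shows that $Z_m(0)=(1+o(1))Y_0$.

When $\|w\|_2^2\le Ks$, expanding $|w_j|^q$ gives

$$d_q(w)=r-qG(w)+O(q^2s).$$

Thus a vector satisfying (14) belongs to $\mathcal W_q$ if $r=r_-$, and does not if $r>r_+$. The first fact and (13) yield the lower bound.

For the upper bound, Lemma 4.1 lets us restrict to $\|w\|_2^2\le Ks$, in which case $d_q(w)\le0$ forces $r\le Cqs$. The terms with $r>r_+$ then contribute at most $e^{-c_\gamma s}s^{O(1+qs)}Y_0$. This is exponentially small compared with $Y_0$, because $qL\to0$. The remaining terms contribute $O(Y_{r_+})$. ■

*Proof of Theorem 1.2.* (a) Choose $\gamma$ so small that $r_+=0$, and let $m\in\{m_0,m_0+1\}$. By Lemma 6.1, $Z_m(q)=O(s^{1/4})$, and the vectors with more than $2s$ nonzero entries make an exponentially small contribution. By Theorems 3.1 and 5.1, with high probability the inequality $m<\tau_q$ implies that $\ker A_m$ contains a nonzero $2s$-sparse vector, that is, $m<\tau_0$. Since $\tau_0\in\{m_0,m_0+1\}$ with high probability, we get $\tau_q\le\tau_0$. The reverse inequality always holds.

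(b) By monotonicity in $q$, we may assume that $q=\kappa/s$ for a fixed $\kappa>\kappa_g$. Choose $\gamma$ so small that $r_-\ge1$. Put $\beta:=(g-1/2)/2$, and let $m$ be the least integer with $Z_m(0)\le s^{-\beta}$. By (10), we have $m=m_0+O(1)$ and $Z_m(0)\ge cs^{-\beta-1/2}$. Lemma 6.1 then gives $Z_m(q)\ge s^{\beta-o(1)}$. Theorem 1.1 shows that $\tau_0\le m<\tau_q$ with high probability.

(c) Apply Lemma 6.1 at $m=m_0$, where $cs^{-1/4}\le Z_m(0)\le s^{1/4}$. By (10), each further row divides $Z_m(q)$ by $s^{1/2+o(1)}$. Hence

$$(2g+o(1))\,r_--O(1)\le m_q-m_0\le(2g+o(1))\,r_++O(1).$$

Since $\gamma$ is arbitrary, $m_q-m_0=(4g\Delta+o(1))qs+O(1)$. We conclude by Theorem 1.1 and the identity $4g\Delta=2g/\kappa_g$. ■

**Remark 6.1** *The restriction on $g$ reflects a change of mechanism. For $g<1/2$, the value $4gs$ falls below the trivial bound $\tau_0\ge2s$, so short integer relations no longer locate the threshold. We have not optimized $\theta(g)$, and the theorems do not locate $\tau_q$ for a fixed $q>0$. They concern global minimizers of (P$_q$) and make no claim about the cost of computing them.*
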